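\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{rem}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Secrecy Capacity of Minimum Storage Cooperative Regenerating Codes with Direct Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A minimum storage cooperative regenerating (MSCR) code repairs $t$ nodes together from $d$ helpers, with $\beta$ symbols on each link. We consider an eavesdropper who reads $l_1$ nodes and sees every repair download of $l_2$ further nodes, where $l_1+l_2<k$. Huang, Parampalli and Xian found the secrecy capacity of \emph{stable} MSCR codes in a range of parameters with $l_2\le t$, and asked about the remaining cases.

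We answer this for all parameters and all $l_2$ in the class of \emph{direct} codes. In such a code a new node sends each partner a function of that partner's lost content, and any $d$ of its $d$ helper messages and $t-1$ outgoing messages determine the rest. The codes of Shum, of Ye and Barg, and of Zhang and Zhang are direct. For $l_2>t$, the largest secrecy capacity of a direct code, linear or not and stable or not, is
\[
(k-l_1-l_2)(d-k)\Big(1-\frac{1}{d-k+1}\Big)^{l_2-t}\beta .
\]
One explicit stable code, built from an exterior algebra, is optimal in this class for all $(l_1,l_2)$ at once. We also find the smallest secrecy capacity of a stable code, and show that the formula of Huang et al., truncated at zero, holds for all stable codes exactly when $l_2\le t$ or $d=k$. The optimum over codes that are not direct is not determined here.
\end{abstract}

\section{INTRODUCTION}

A distributed storage system (DSS) replaces failed nodes throughout its life. Every repair moves data across the network, so an eavesdropper who watches a node for a long time can learn more than the node stores. This paper studies how much data can still be kept secret when several nodes are repaired together at minimum storage.

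\subsection{Regenerating Codes}

In a regenerating code \cite{Dimakis}, each of $n$ nodes holds $\alpha$ symbols, any $k$ nodes determine a file of $B$ symbols, and a lost node is rebuilt from $d$ helpers that send $\beta$ symbols each. Minimum storage regenerating (MSR) codes have $B=k\alpha$ and $\alpha=(d-k+1)\beta$. Ye and Barg \cite{YB17} gave explicit MSR codes with exact repair for all parameters. All repairs in this paper are exact.

\subsection{Cooperative Regenerating Codes}

In cooperative repair \cite{Hu,Kermarrec,ShumHu}, $t$ new nodes first download from the helpers and then send one message to each other. At the minimum storage (MSCR) point all messages have the same size $\beta$, and
\begin{equation}\label{eq:mscr}
B=k\alpha,\qquad \alpha=(d-k+t)\beta .
\end{equation}
Shum \cite{Shum} constructed MSCR codes for $d=k$, and Ye and Barg \cite{YB19} did so for all parameters. Ye \cite{Ye} reduced the node size to $(d-k+t)(d-k+1)^n$. Later work has reduced it further \cite{ZLH} and has studied optimal access \cite{ZXL}. Zhang and Zhang \cite{ZZ} obtained $\beta=1$ for $d\ge\max\{2k-1-t,k\}$.

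\subsection{Secrecy Concerns in DSSs}

An $\{l_1,l_2\}$-eavesdropper knows the contents of $l_1$ nodes and the repair downloads of $l_2$ other nodes. The secrecy capacity $B^{(s)}$ of a code measures how much data it can hide from such an eavesdropper.

{\bf Related work (secure regenerating codes):} The problem goes back to Pawar, El Rouayheb and Ramchandran \cite{Pawar}, and the two-parameter model to Shah, Rashmi and Kumar \cite{Shah}. Following Rawat et al.\ \cite{RKSV}, Goparaju et al.\ \cite{Goparaju} proved that linear MSR codes satisfy
\begin{equation}\label{eq:msr}
B^{(s)}\le (k-l_1-l_2)\Big(1-\frac1{d-k+1}\Big)^{l_2}\alpha .
\end{equation}
Rawat \cite{Rawat} showed that the codes of \cite{YB17} meet this bound when $d=n-1$. Rameshwar and Kashyap \cite{RK} treated general $d$.

{\bf Related work (secure cooperative regenerating codes):} Koyluoglu, Rawat and Vishwanath \cite{KRV} derived cut-set bounds and matched them for special MSCR parameters. Huang, Parampalli and Xian \cite{HPX} observed that a node may be repaired many times in different groups, and that this can expose the whole file. They called a code \emph{stable} if the message of a helper depends only on the sender and the receiver. Their main theorem \cite[Theorem 2]{HPX} states that a stable MSCR code has
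\begin{equation}\label{eq:hpx}
B^{(s)}=(k-l_1-l_2)(d-k+t-l_2)\beta
\end{equation}
if $l_2\le t\le k$, or if $t>k$ and $d=k$. Both cases have $l_2\le t$. They also gave a stable code for $d=k$, and they asked for more stable codes and for the capacity in other situations.

The later code of \cite{ZZ} is stable too. By \cite[Theorem 1]{HPX}, the right side of (\ref{eq:hpx}) is a lower bound for any stable code, but it guarantees nothing once $l_2\ge d-k+t$. We know of no published determination of the capacity for $l_2>t$ and $d>k$.

{\bf Contributions:} Let $2\le k\le d$, $t\ge2$, $n\ge d+t$ and $l_1+l_2<k$. Define
\begin{equation}\label{eq:rho}
\rho(l)=
\begin{cases}
d-k+t-l, & 0\le l\le t,\\[2pt]
(d-k)\big(1-\frac1{d-k+1}\big)^{l-t}, & l>t .
\end{cases}
\end{equation}
\begin{enumerate}
\item Over every field with at least $n$ elements we construct a stable MSCR code with $B^{(s)}=(k-l_1-l_2)\rho(l_2)\beta$ for all $(l_1,l_2)$ simultaneously. When $d>k$, this is always positive, and it exceeds (\ref{eq:hpx}) for every $l_2>t$. The node size equals that of \cite{Ye}.
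\item Our code is \emph{direct} in the sense of Definition \ref{def:direct}, and we prove that no direct code does better. The proof assumes neither linearity nor stability. This determines the optimum of the class for all parameters (Theorem \ref{thm:main}).
\item For stable codes, direct or not, we prove (\ref{eq:hpx}) whenever $l_2\le t$. For $l_2>t$ we give a lower bound that is attained for all parameters, and an upper bound in terms of what a change of helpers reveals. Consequently $B^{(s)}/\beta$ is the same for all stable codes if and only if $l_2\le t$ or $d=k$ (Theorem \ref{thm:stable}).
\end{enumerate}
For $l_2>t$ and $d>k$, we do not claim that our code is optimal among all MSCR codes, or among all stable ones.

Several ingredients are borrowed. The block Vandermonde parity checks come from \cite{YB17}, and the first repair step follows \cite[Lemma 2]{YB19}. Using $d-k+t$ copies of an MSR code is the approach of \cite{Ye}, and adding data of one copy to another recalls piggybacking \cite{Piggy}. For $d=k$ our code is essentially that of \cite[Section 3.2]{HPX}. Exterior algebras were used for MSR codes, in a different way, by Duursma and Wang \cite{DW}. Our converse combines the entropy lemmas of \cite{HPX} with a geometric decay like that behind (\ref{eq:msr}). The main new ingredient is a base code whose repair maps lie in a \emph{linear} family, in which any $p$ independent members have a common kernel of relative dimension $(1-\frac1{d-k+1})^p$. This is the source of the exponent $l-t$ in (\ref{eq:rho}).

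\subsection{Organization}

Section 2 fixes the model. Section 3 constructs the codes. Section 4 proves the entropy lemmas, and Section 5 derives the results on secrecy capacity. Section 6 concludes.

\section{PRELIMINARIES}

Throughout, $2\le k\le d$, $t\ge2$ and $n\ge d+t$. We abbreviate
\[
r=d-k+1,\qquad m=d-k+t=r+t-1,
\]
so that $\alpha=m\beta$. Entropies are measured in $q$-ary symbols.

\vspace{0.2cm}
{\bf A. \emph{Repair Terminology}:} A \emph{repair} is a pair $(C,D)$ of disjoint subsets of $[1,n]$, where the repair group $C$ has size $t$ and the helper set $D$ has size $d$. Each $g\in D$ sends each $i\in C$ its \emph{repair data}, a function of the content of $g$. Each $i\in C$ then sends each other $j\in C$ its \emph{exchanging data}, a function of the repair data that $i$ received. Every message has $\beta$ symbols, and each new node recovers its lost content from the $d+t-1$ messages it receives. An MSCR code specifies these functions for every repair. They need not be linear.

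\vspace{0.2cm}
{\bf B. \emph{Parameter Notations}:} We keep the notation of \cite{HPX}. The file is uniform on $\Fq^{k\alpha}$, and $W_i\in\Fq^\alpha$ is the content of node $i$. Any $k$ contents determine the file, so they are independent and uniform. In a given repair, $S_g^i$ is the repair data from $g$ to $i$, and $\underline S_i^j$ is the exchanging data from $i$ to $j$. A set in place of an index denotes the corresponding tuple, and $W=W_{[1,n]}$.

\vspace{0.2cm}
{\bf C. \emph{Eavesdropping Model}:} Let $\tilde S^i$ consist of everything that node $i$ receives in all repairs $(C,D)$ with $i\in C$. The eavesdropper sees $(W_E,\tilde S^F)$ for disjoint sets $E,F$ of sizes $l_1,l_2$, where $l_1+l_2\le k-1$. Following \cite[Lemma 1]{HPX}, and taking the worst choice of nodes, we define the secrecy capacity of a code as
\begin{equation}\label{eq:cap}
B^{(s)}=\min_{E,F}H(W\mid W_E,\tilde S^F).
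\end{equation}

\begin{rem}
A secret that is a function of $W$ and independent of each possible view has entropy at most $B^{(s)}$. For a linear code this size is reached by the usual Gabidulin precoding \cite{RKSV,KRV}, which we recall. Run the code over $\mathbb F_{q^B}$. Let the file list the values of $P(x)=\sum_{v<B}c_vx^{q^v}$ on an $\Fq$-basis of that field. The first $\mu=B-B^{(s)}$ coefficients are uniformly random, and the others form the secret. Each view is equivalent to the values of $P$ at no more than $\mu$ points that are linearly independent over $\Fq$. The Moore matrix of these points, with $\mu$ columns, has full row rank. Hence these values are uniform whatever the secret is.
\end{rem}

{\bf D. \emph{Two Classes of Codes}:} The first class was introduced in \cite{HPX}.

\begin{definition}[Stable MSCR code]
An MSCR code is stable if $S_g^i$ is the same function of $W_g$ in all repairs $(C,D)$ with $i\in C$ and $g\in D$. In that case we write $S^i=(S_g^i)_{g\ne i}$.
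\end{definition}

For a repair $(C,D)$ and a node $i\in C$, attach one message to each of the other $d+t-1$ participants:
\begin{equation}\label{eq:Y}
Y_g^i=S_g^i\quad(g\in D),\qquad Y_g^i=\underline S_i^g\quad(g\in C\setminus\{i\}).
\end{equation}

\begin{definition}[Direct MSCR code]\label{def:direct}
An MSCR code is direct if, for every repair $(C,D)$ and every $i\in C$,
\begin{description}
\item[(D1)] $\underline S_i^g$ is a function of $W_g$ for each $g\in C\setminus\{i\}$, and
\item[(D2)] any $d$ of the $d+t-1$ variables in (\ref{eq:Y}) determine the others.
\end{description}
\end{definition}

\begin{rem}
In a direct code, node $i$ collects $d$ coordinates of an MDS codeword, completes it, and sends each partner its own coordinate. The codes of \cite{Shum}, \cite[Section 3.2]{HPX}, \cite{YB19} and \cite{ZZ} are repaired in this way. A direct code need not be stable. For a stable code, (D2) follows from (D1), as Lemma \ref{lem:stable} will show.
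\end{rem}

\section{CONSTRUCTION OF STABLE MSCR CODES}

We first set up the algebra in which the stored symbols lie. We then give the code $\cC^+$ that attains (\ref{eq:rho}), and a variant $\cC^-$ that leaks as much as a stable code can. Fix $q\ge n$ and distinct $\lambda_1,\dots,\lambda_n\in\Fq$.

\subsection{The Underlying Algebra}

Let $e_1,\dots,e_n$ be the standard basis of $\Fq^n$. The exterior power $\Lambda^w$ of $\Fq^n$ has the basis $e_I=\bigwedge_{i\in I}e_i$ with $|I|=w$. Consider words $\sigma$ of length $|\sigma|\le n$ over the alphabet $\{1,\dots,r-1\}$, including the empty word. Let $\cR$ be the space of formal sums
\[
\sum_\sigma\omega_\sigma\otimes\sigma,\qquad \omega_\sigma\in\Lambda^{|\sigma|},
\]
with the product $(\omega\otimes\sigma)(\omega'\otimes\sigma')=(\omega\wedge\omega')\otimes\sigma\sigma'$, where $\sigma\sigma'$ is concatenation. This is an associative algebra with unit, and
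\[
\dim\cR=\sum_{w=0}^n\binom nw(r-1)^w=r^n .
\]
For $r=1$ it is $\Fq$, and for $r=2$ it is the exterior algebra. The \emph{weight} of a basis element $e_I\otimes\sigma$ is the sum of the letters of $\sigma$.

Let $\cR_i$ be spanned by the basis elements with $i\notin I$, and $\cJ_i$ by those with $i\in I$. Then $\cR_i$ is a subalgebra and $\cR=\cR_i\oplus\cJ_i$. Put $x_{i,0}=1$, and $x_{i,a}=e_i\otimes a$ for $1\le a\le r-1$. If $i\in I$ and $\sigma=\sigma'a$, then $e_I\otimes\sigma=\pm(e_{I\setminus\{i\}}\otimes\sigma')x_{i,a}$. Hence each $b\in\cR$ has a unique expansion
\begin{equation}\label{eq:expand}
b=\sum_{a=0}^{r-1}b_a\,x_{i,a},\qquad b_a\in\cR_i,
\end{equation}
and $b\in\cJ_i$ exactly when $b_0=0$. Define a linear operator $N_i$ on $\cR$ by
\[
N_ib=\sum_{a=1}^{r-1}b_a\,x_{i,a-1}.
\]
The operators $N_i$ need not commute with each other. They act on tuples and on polynomials coefficientwise. Finally, for $h\in\Fq^n$ and $u=(u_1,\dots,u_{r-1})\in\cR^{r-1}$, define the bilinear product
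\[
h\cdot u=\sum_{a=1}^{r-1}(h\otimes a)\,u_a\in\cR .
\]

\begin{lemma}\label{lem:alg}
The following hold for every $i\in[1,n]$.
\begin{enumerate}
\item[(a)] $N_i^r=0$, and $N_i$ lowers weight by one. For $j\neq i$, $N_j(e_i\cdot u)=e_i\cdot N_ju$.
\item[(b)] If $N_i^wb\in\cJ_i$ for all $0\le w<r$, then $b=0$.
\item[(c)] Always $e_i\cdot u\in\cJ_i$. If $e_i\cdot u=0$, then every $u_a$ lies in $\cJ_i$.
\item[(d)] If $Q\subseteq\Fq^n$ is a subspace of dimension $p$, then
\[
\dim\{u\in\cR^{r-1}: h\cdot u=0\text{ for all }h\in Q\}=(r-1)^{p+1}r^{n-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims of (a) follow from the definition. By uniqueness in (\ref{eq:expand}), $N_j$ commutes with left multiplication by any element of $\cR_j$. Since $e_i\otimes a\in\cR_j$ for $j\ne i$, the third claim follows. For (b), the coefficient of $x_{i,0}$ in $N_i^wb$ is $b_w$.

Now write $u_a=\sum_\sigma\omega_{a,\sigma}\otimes\sigma$. Then
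\[
h\cdot u=\sum_{a,\sigma}(h\wedge\omega_{a,\sigma})\otimes a\sigma .
\]
The words $a\sigma$ are distinct, so $h\cdot u=0$ if and only if $h\wedge\omega_{a,\sigma}=0$ for all $a,\sigma$. Taking $h=e_i$ gives (c).

For (d), extend a basis $h_1,\dots,h_p$ of $Q$ to a basis of $\Fq^n$. An element of $\Lambda^w$ is killed by all of $h_1,\dots,h_p$ exactly when each of its monomials in the new basis contains all of them. These elements form a space of dimension $\binom{n-p}{w-p}$. There are $(r-1)^{w+1}$ pairs $(a,\sigma)$ with $|\sigma|=w$, so the required dimension is
\[
\sum_{w=p}^n\binom{n-p}{w-p}(r-1)^{w+1}=(r-1)^{p+1}r^{n-p}.
\]
This proves (d). \qed
\end{proof}

\begin{lemma}\label{lem:inv}
Let $M_0$ be an invertible $\nu\times\nu$ matrix over $\Fq$. Let $M_1$ be a $\nu\times\nu$ matrix of linear operators on $\cR$ that all strictly lower weight, or all strictly raise it. Then $M_0+M_1$ is invertible on $\cR^\nu$.
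\end{lemma}

\begin{proof}
The operator $M_0^{-1}M_1$ strictly lowers, or strictly raises, weight. Only finitely many weights occur, so it is nilpotent. Thus $M_0(I+M_0^{-1}M_1)$ is invertible. \qed
\end{proof}

\subsection{The Code $\cC^+$}

$\bullet$ {\bf Coding Scheme:} Each node stores an element of
\[
\cW=\{(f,u): f\in\cR[z],\ \deg f<t,\ u\in\cR^{r-1}\}\cong\cR^m .
\]
Thus $\alpha=mr^n$. Put $X_j=\lambda_jI+N_j$. The codewords are the tuples $(W_1,\dots,W_n)\in\cW^n$ that satisfy
\begin{equation}\label{eq:checks}
\sum_{j=1}^nX_j^vW_j=0,\qquad 0\le v<n-k .
\end{equation}
The operator $X_j^v-\lambda_j^vI$ strictly lowers weight. Any $n-k$ block columns of (\ref{eq:checks}) therefore satisfy Lemma \ref{lem:inv} with a Vandermonde matrix $M_0$. So any $k$ contents can be chosen freely, and they determine the others.

\vspace{0.2cm}
$\bullet$ {\bf Repair Strategy:} Define $\phi_i:\cW\to\cR$ by
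\begin{equation}\label{eq:phi}
\phi_i(f,u)=f(\lambda_i)+e_i\cdot u .
\end{equation}
By Lemma \ref{lem:alg}(a), $\phi_iX_j=X_j\phi_i$ for $j\ne i$. Fix a repair $(C,D)$ and $i\in C$.

\vspace{0.1cm}
\emph{\textbf{Step 1}}. Each helper $g\in D$ sends $S_g^i=\phi_i(W_g)$, which has $\beta=r^n$ symbols. Put $y_w=\phi_i(N_i^wW_i)$ for $0\le w<r$. Applying $\phi_i$ to (\ref{eq:checks}) gives
\begin{equation}\label{eq:local}
\sum_{j\ne i}X_j^v\,\phi_i(W_j)+\sum_{w=0}^{r-1}\binom vw\lambda_i^{v-w}y_w=0,\qquad 0\le v<n-k,
\end{equation}
where terms with $w>v$ are zero. The unknowns are the $r$ elements $y_w$ and the $n-1-d$ elements $\phi_i(W_j)$ with $j\notin D\cup\{i\}$. There are $n-k$ of them.

Let $M_0$ be their coefficient matrix with each $X_j$ replaced by $\lambda_j$. A vector in the left kernel of $M_0$ lists the coefficients of a polynomial of degree less than $n-k$. This polynomial vanishes at $n-1-d$ points $\lambda_j\neq\lambda_i$ and is divisible by $(z-\lambda_i)^r$, so it is zero. By Lemma \ref{lem:inv}, node $i$ can solve (\ref{eq:local}). It obtains every $y_w$, and $\phi_i(W_j)$ for every $j\ne i$.

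\vspace{0.1cm}
\emph{\textbf{Step 2}}. Node $i$ sends $\underline S_i^j=\phi_i(W_j)$ to each $j\in C\setminus\{i\}$, and receives $\phi_j(W_i)$ from it.

\vspace{0.1cm}
\emph{\textbf{Step 3}}. Node $i$ recovers $W_i=(f,u)$ from the $y_w$ and the $\phi_j(W_i)$, $j\in C\setminus\{i\}$. By linearity, it suffices to show that $(f,u)=0$ when all these values vanish. In that case
\[
N_i^wf(\lambda_i)+e_i\cdot N_i^wu=0,\qquad 0\le w<r .
\]
By Lemma \ref{lem:alg}(c), $N_i^wf(\lambda_i)\in\cJ_i$ for all $w$, so $f(\lambda_i)=0$ by Lemma \ref{lem:alg}(b). Then $e_i\cdot N_i^wu=0$ for all $w$. By (c), $N_i^wu_a\in\cJ_i$ for all $w$ and $a$, so $u=0$ by (b). Now $f(\lambda_j)=\phi_j(W_i)=0$ for each $j\in C\setminus\{i\}$. Thus $f$ vanishes at $t$ distinct points, and $f=0$.

\begin{proposition}\label{prop:code}
$\cC^+$ is a stable and direct MSCR code with $\beta=r^n$.
\end{proposition}

\begin{proof}
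Reconstruction and repair were verified above, and $\alpha=m\beta$. The map $\phi_i$ does not depend on $(C,D)$, so the code is stable. Step 2 gives (D1). Step 1 works for any $d$ nodes other than $i$, which gives (D2). \qed
\end{proof}

$\bullet$ {\bf Data Eavesdropped:} A node $g\notin F$ sends the nodes of $F$ the value $\phi_F(W_g)$, where $\phi_F=(\phi_i)_{i\in F}$. The kernel of $\phi_F$ measures what this leaves hidden.

\begin{lemma}\label{lem:ker}
For every $F\subseteq[1,n]$, $\dim\ker\phi_F=\rho(|F|)\beta$.
\end{lemma}

\begin{proof}
Let $l=|F|$. A pair $(f,u)$ lies in the kernel exactly when
\begin{equation}\label{eq:interp}
f(\lambda_i)=-\,e_i\cdot u\qquad\text{for all }i\in F .
\end{equation}
If $l\le t$, interpolation shows that $\phi_F$ maps onto $\cR^l$. The kernel then has dimension $(m-l)\beta$.

Let $l>t$, and set
\[
Q=\Big\{h\in\Fq^n:\ h_i=0\text{ for }i\notin F,\ \ \sum_{i\in F}h_i\lambda_i^v=0\text{ for }0\le v<t\Big\}.
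\]
This is the dual of a Reed--Solomon code of length $l$ and dimension $t$, so $\dim Q=l-t$. For a given $u$, at most one $f$ satisfies (\ref{eq:interp}). Working in each coordinate of $\cR$, we see that one exists if and only if
\[
0=\sum_{i\in F}h_i(e_i\cdot u)=h\cdot u\qquad\text{for all }h\in Q .
\]
By Lemma \ref{lem:alg}(d), the kernel has dimension $(r-1)^{l-t+1}r^{n-l+t}=\rho(l)\beta$. \qed
\end{proof}

\begin{rem}
For $d=k+1$ the repair data is simply $f(\lambda_i)+e_i\wedge u$. Any $t$ such messages from one helper reveal nothing about its $u$. From $t+1$ of them the eavesdropper can eliminate $f$, but the result is a single product $h\wedge u$. This exposes only half of $u$, although $h$ involves $t+1$ nodes.
\end{rem}

\subsection{The Code $\cC^-$}

Keep the codewords (\ref{eq:checks}), and replace (\ref{eq:phi}) by
\[
\phi_i^-(f,u)=c(\lambda_i)+e_i\cdot u,\qquad\text{where } c(z)=f(z)+\sum_{a=1}^{r-1}u_az^{t+a-1}.
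\]

\begin{proposition}\label{prop:bad}
The resulting code $\cC^-$ is a stable and direct MSCR code with $\beta=r^n$. For every $F\subseteq[1,n]$, $\dim\ker\phi_F^-=\max\{m-|F|,0\}\,\beta$.
\end{proposition}

\begin{proof}
We still have $\phi_i^-X_j=X_j\phi_i^-$ for $j\ne i$, so Steps 1 and 2 are unchanged. Step 3 now gives $c(\lambda_i)=0$ and then $u=0$. Hence $c=f$, and the argument ends as before.

The map $(f,u)\mapsto c$ identifies $\cW$ with the polynomials over $\cR$ of degree less than $m$. Let $l=|F|\le m$, and restrict $\phi_F^-$ to those of degree less than $l$. The restriction is a Vandermonde matrix plus operators that strictly raise weight, so it is invertible by Lemma \ref{lem:inv}. Thus $\phi_F^-$ has rank $l\beta$. For $l=m$ it is injective, and it remains so for larger $F$. \qed
\end{proof}

\section{INFORMATION THEORETIC FEATURES OF MSCR CODES}

No linearity is assumed in this section. Lemmas \ref{lem:down} and \ref{lem:eta}, and the first part of Lemma \ref{lem:stable}, adapt \cite[Lemmas 3--5 and Theorem 1]{HPX}. We prove them in a form that also serves for unstable codes.

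\subsection{Properties of General MSCR Codes}

\begin{lemma}\label{lem:down}
Fix a repair $(C,D)$ and $i\in C$, and let $\Gamma=(S_D^i,\underline S_{C\setminus\{i\}}^i)$.
\begin{enumerate}
\item[(a)] The $d+t-1$ messages in $\Gamma$ are independent, and each has entropy $\beta$.
\item[(b)] Let $A$ be any set of $k-1$ nodes other than $i$. For $g\in A$, let $Z_g$ have entropy $\beta$ and be both a function of $W_g$ and a function of $\Gamma$. Then $(W_i,Z_A)$ determines $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A_0\subset D$ of size $k-1$. Since $H(W_i\mid W_{A_0})=m\beta$, the $m$ messages of $\Gamma$ that do not come from $A_0$ have joint entropy at least $m\beta$. So each has entropy $\beta$. As $d\ge k$, any given helper can be left out of $A_0$, and hence every message has entropy $\beta$.

In (b), the contents of the $k$ nodes in $A\cup\{i\}$ are independent. Therefore
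\[
H(W_i,Z_A)=\alpha+(k-1)\beta=(d+t-1)\beta\ge H(\Gamma).
\]
But $(W_i,Z_A)$ is a function of $\Gamma$. So equality holds, and each of the two determines the other. The choice $Z_A=S_{A_0}^i$ gives $H(\Gamma)=(d+t-1)\beta$, which completes (a). \qed
\end{proof}

\begin{definition}
Let $V\subseteq[1,n]$ with $|V|>k$. Random variables $T_g^i$, indexed by distinct $i,g\in V$, form an \emph{aligned family} if
\begin{enumerate}
\item[(i)] $T_g^i$ is a function of $W_g$ and also a function of $\tilde S^i$, and
\item[(ii)] for each $A\subseteq V\setminus\{i\}$ of size $k-1$, $(W_i,T_A^i)$ determines every $T_g^i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:eta}
Consider an aligned family on $V$ and a set $F\subset V$ with $|F|\le k-1$.
\begin{enumerate}
\item[(a)] If $G\subseteq V\setminus F$ has size $k-|F|$, then $(W_F,T_G^F)$ determines $T_{V\setminus F}^F$.
\item[(b)] The quantity $\eta(F)=H(W_g\mid T_g^F)=\alpha-H(T_g^F)$ is the same for all $g\in V\setminus F$.
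\item[(c)] If $E\subseteq V\setminus F$ and $|E|+|F|\le k-1$, then
\begin{equation}\label{eq:eta}
H(W\mid W_E,\tilde S^F)\le(k-|E|-|F|)\,\eta(F).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in F$, take $A=(F\cup G)\setminus\{i\}$. Then $(W_F,T_G^F)$ determines $(W_i,T_A^i)$, and (a) follows from (ii). By (a) and the independence of $k$ contents,
\[
H(W_F,T_{V\setminus F}^F)=|F|\alpha+\sum_{g\in G}H(T_g^F)
\]
for every such $G$. Since $1\le|G|<|V\setminus F|$, any two nodes of $V\setminus F$ can be interchanged in a suitable $G$. This proves (b).

For (c), choose $G'\subseteq V\setminus(E\cup F)$ of size $k-|E|-|F|$. The view determines $(W_{E\cup F},T_{G'}^F)$, and $W_{E\cup F\cup G'}$ determines $W$. So the left side of (\ref{eq:eta}) is at most $H(W_{G'}\mid W_{E\cup F},T_{G'}^F)=|G'|\,\eta(F)$. \qed
\end{proof}

\subsection{Properties of Direct MSCR Codes}

Take a direct code and $V=[1,d+t]$. For a repair group $C\subset V$, let $Y_g^i(C)$ be the variable (\ref{eq:Y}) of the repair $(C,V\setminus C)$. It is defined for all $i\in C$ and $g\in V\setminus\{i\}$. Put
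\begin{equation}\label{eq:T}
T_g^i=\big(Y_g^i(C):\ i\in C\subset V,\ |C|=t\big).
\end{equation}

\begin{lemma}\label{lem:step}
The family (\ref{eq:T}) is aligned. For each $F\subset V$ with $|F|\le k-2$, there is a node $j\in V\setminus F$ such that
\begin{equation}\label{eq:step}
\eta(F\cup\{j\})\le\Big(1-\frac1{\max\{m-|F|,\,r\}}\Big)\eta(F).
\end{equation}
\end{lemma}

\begin{proof}
Each $Y_g^i(C)$ is a function of the repair data of $i$ in that repair. It is a function of $W_g$ by (D1), and it has entropy $\beta$ by Lemma \ref{lem:down}(a). By Lemma \ref{lem:down}(b), for any $A\subseteq V\setminus\{i\}$ of size $k-1$, the pair $(W_i,Y_A^i(C))$ determines the download of $i$, and hence every $Y_g^i(C)$. So the family is aligned.

Let $\delta$ be the maximum of $\eta(F)-\eta(F\cup\{j\})$ over $j\in V\setminus F$. For distinct $g,j\in V\setminus F$ and any group $C\subset V$ containing $j$, Lemma \ref{lem:eta}(b) gives
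\begin{equation}\label{eq:delta}
H(Y_g^j(C)\mid T_g^F)\le H(T_g^{F\cup\{j\}})-H(T_g^F)\le\delta .
\end{equation}
Fix $i\in V\setminus F$, and choose three subsets of $V$:
\begin{itemize}
\item a repair group $C$ with $i\in C$ and $|C\cap F|=\min\{|F|,t-1\}$;
\item a set $A\supseteq F$ of size $k-1$ with $i\notin A$;
\item a set $L$ of size $r$, disjoint from $A\cup\{i\}$.
\end{itemize}
Let $Z=(W_A,T_i^F)$. Since $W_i$ is independent of $W_A$, we have $H(W_i\mid Z)=\eta(F)$. By Lemma \ref{lem:eta}(a) with $G=(A\setminus F)\cup\{i\}$, the variable $Z$ determines $T_g^F$ for every $g\in V\setminus F$.

The set $A\cup L$ has $d$ elements. By (D2), $Y_{A\cup L}^i(C)$ determines the repair data of $i$. The exchanging data that $i$ receives from $j$ is $Y_i^j(C)$. Thus $W_i$ is a function of
\[
Y_A^i(C),\qquad Y_L^i(C),\qquad \big(Y_i^j(C)\big)_{j\in C\setminus\{i\}} .
\]
Of these, $Z$ determines $Y_A^i(C)$, and $Y_i^j(C)$ for $j\in C\cap F$. The number of remaining variables is
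\[
r+t-1-|C\cap F|=\max\{m-|F|,r\}.
\]
By (\ref{eq:delta}), each has entropy at most $\delta$ given $Z$. Hence $\eta(F)\le\max\{m-|F|,r\}\,\delta$, and a node $j$ attaining $\delta$ satisfies (\ref{eq:step}). \qed
\end{proof}

\subsection{Properties of Stable MSCR Codes}

\begin{lemma}\label{lem:stable}
Consider a stable MSCR code.
\begin{enumerate}
\item[(a)] For any set $A$ of $k-1$ nodes other than $i$, $(W_i,S_A^i)$ determines $\tilde S^i$. The family $T_g^i=S_g^i$ is aligned on $[1,n]$, and it gives equality in (\ref{eq:eta}).
\item[(b)] If the code satisfies (D1), then it is direct.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $d$ nodes other than $i$ form the helper set of some repair of $i$. If two $(k-1)$-sets $A,A'$ avoid $i$ and differ in one element, they lie in a common helper set. Then $(W_i,S_A^i)$ determines $S_{A'}^i$ by Lemma \ref{lem:down}(b). Repeating this, $(W_i,S_A^i)$ determines $S^i$. By Lemma \ref{lem:down}(b) again, it determines every download of $i$. So the family is aligned. Moreover, in the proof of Lemma \ref{lem:eta}(c), $(W_{E\cup F},S_{G'}^F)$ now determines the view, which gives equality.

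For (b), consider $\underline S_i^j$ in some repair, and choose $A$ as in (a) with $j\in A$. By (D1), the pair $(\underline S_i^j,S_j^i)$ is a function of $W_j$. It is therefore independent of $W_{(A\cup\{i\})\setminus\{j\}}$. As $\underline S_i^j$ is a function of $\tilde S^i$, part (a) gives
\[
H(\underline S_i^j\mid S_j^i)=H(\underline S_i^j\mid S_j^i,W_{(A\cup\{i\})\setminus\{j\}})=0 .
\]
Both variables have entropy $\beta$, so they determine each other. Any $d$ nodes other than $i,j$ are the helpers of some group that contains $i$ and $j$. Hence any $d$ of the variables $S_g^i$ determine each other $S_j^i$, and (D2) follows. \qed
\end{proof}

For a stable code, let $\eta$ refer to the family $S_g^i$, and put
\begin{equation}\label{eq:Delta}
\Delta=\max_iH(S^i)-d\beta .
\end{equation}
By Lemma \ref{lem:down}(a), any $d$ helpers supply entropy $d\beta$. So $\Delta\ge0$ measures how much more a change of helpers can reveal in the first phase. By Step 1, both $\cC^+$ and $\cC^-$ have $\Delta=0$.

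\begin{lemma}\label{lem:stablestep}
Consider a stable MSCR code.
\begin{enumerate}
\item[(a)] If $|F|\le\min\{t,k-1\}$, then $\eta(F)=(m-|F|)\beta$.
\item[(b)] If $t\le|F|\le k-2$ and $i\notin F$, then
\[
\eta(F\cup\{i\})-\Delta\le\Big(1-\frac1r\Big)\big(\eta(F)-\Delta\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a cut-set count of the kind used in \cite{KRV}. Let $l=|F|\ge1$. Take a repair $(C,D)$ with $F\subseteq C$, and $A\subseteq D$ of size $k-l$. The contents $W_F$ are determined by $S_D^F$ and $\underline S_{C\setminus F}^F$. Thus
\[
lm\beta=H(W_F\mid W_A)\le(d-k+l)\big(\alpha-\eta(F)\big)+l(t-l)\beta .
\]
This gives $\alpha-\eta(F)\ge l\beta$. The reverse inequality holds because $H(S_g^F)\le l\beta$.

For (b), take a repair whose group consists of $i$ and $t-1$ nodes of $F$. Choose $A\supseteq F$ of size $k-1$ with $i\notin A$, and $L$ of size $r$ disjoint from $A\cup\{i\}$. By Lemma \ref{lem:stable}(a), $Z=(W_A,S_i^F)$ determines $\tilde S^F$. In particular, it determines $S_L^F$ and the exchanging data sent to $i$ in this repair. Therefore
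\begin{align*}
\eta(F)=H(W_i\mid Z)&\le H(S^i\mid Z)\\
&\le\sum_{g\in L}H(S_g^i\mid S_g^F)+H(S^i\mid S_{A\cup L}^i)\\
&\le r\big(\eta(F)-\eta(F\cup\{i\})\big)+\Delta .
\end{align*}
Rearranging gives (b). \qed
\end{proof}

\section{MAIN RESULTS ON SECRECY CAPACITY}

We now combine the constructions with the entropy bounds. Recall that $2\le k\le d$, $t\ge2$, $n\ge d+t$ and $l_1+l_2\le k-1$.

\subsection{Secrecy Capacity of Direct MSCR Codes}

\begin{theorem}\label{thm:main}
Every direct MSCR code satisfies
\begin{equation}\label{eq:main}
B^{(s)}\le
\begin{cases}
(k-l_1-l_2)(d-k+t-l_2)\,\beta, & l_2\le t,\\[3pt]
(k-l_1-l_2)(d-k)\Big(1-\dfrac1{d-k+1}\Big)^{l_2-t}\beta, & l_2>t .
\end{cases}
\end{equation}
For every prime power $q\ge n$, the stable and direct code $\cC^+$, with $\beta=(d-k+1)^n$, attains equality for all $(l_1,l_2)$.
\end{theorem}

\begin{proof}
Use the family (\ref{eq:T}). Start from $\eta(\emptyset)=m\beta$ and apply Lemma \ref{lem:step} $l_2$ times. This produces $F\subset V$ of size $l_2$ with
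\begin{equation}\label{eq:product}
\eta(F)\le m\beta\prod_{v=0}^{l_2-1}\Big(1-\frac1{\max\{m-v,r\}}\Big)=\rho(l_2)\beta .
\end{equation}
Indeed, the factors with $v<t$ are $(m-v-1)/(m-v)$ and telescope, and each later factor is $1-1/r$. Choose any $E\subseteq V\setminus F$ of size $l_1$. Then Lemma \ref{lem:eta}(c) gives (\ref{eq:main}).

For $\cC^+$, use the family $S_g^i=\phi_i(W_g)$. Since $W_g$ is uniform on $\cW$, Lemma \ref{lem:ker} gives $\eta(F)=\dim\ker\phi_F=\rho(|F|)\beta$. By Proposition \ref{prop:code} and Lemma \ref{lem:stable}(a),
\[
H(W\mid W_E,\tilde S^F)=(k-l_1-l_2)\rho(l_2)\beta
\]
for every choice of $E$ and $F$. \qed
\end{proof}

\begin{rem}
Take $(n,k,d,t)=(15,10,12,3)$ and $l_1=0$. For $l_2=4,5,6$, the code $\cC^+$ has secrecy capacity $8\beta$, $\frac{40}{9}\beta$ and $\frac{64}{27}\beta$. The expression (\ref{eq:hpx}) guarantees only $6\beta$, $0$ and $0$. Formally setting $t=1$ in (\ref{eq:main}) gives the MSR expression (\ref{eq:msr}).
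\end{rem}

\subsection{Secrecy Capacity of Stable MSCR Codes}

The next theorem does not assume that the code is direct.

\begin{theorem}\label{thm:stable}
Consider a stable MSCR code, and let $\Delta$ be as in (\ref{eq:Delta}).
\begin{enumerate}
\item[(a)] If $l_2\le t$, then $B^{(s)}=(k-l_1-l_2)(d-k+t-l_2)\beta$.
\item[(b)] If $l_2>t$, then
\begin{equation}\label{eq:range}
\max\{m-l_2,0\}\,\beta\ \le\ \frac{B^{(s)}}{k-l_1-l_2}\ \le\ \rho(l_2)\beta+\Big(1-\big(1-\tfrac1r\big)^{l_2-t}\Big)\Delta .
\end{equation}
The code $\cC^-$ attains the lower bound, and $\cC^+$ attains the upper bound with $\Delta=0$.
\item[(c)] For fixed $(n,k,d,t,l_1,l_2)$, all stable MSCR codes have the same ratio $B^{(s)}/\beta$ if and only if $l_2\le t$ or $d=k$. The ratio is then $(k-l_1-l_2)\max\{m-l_2,0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:stable}(a), $B^{(s)}=(k-l_1-l_2)\min_{|F|=l_2}\eta(F)$. So (a) follows from Lemma \ref{lem:stablestep}(a).

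The lower bound in (b) holds because $H(S_g^F)\le\min\{l_2\beta,\alpha\}$. For the upper bound, start with a set of size $t$, for which $\eta=(r-1)\beta$, and apply Lemma \ref{lem:stablestep}(b) $l_2-t$ times. Proposition \ref{prop:bad} and Theorem \ref{thm:main} give the two cases of equality.

It remains to prove (c) for $l_2>t$. If $d=k$, then $\eta$ vanishes on sets of size $t$, and hence on larger sets. So $B^{(s)}=0$ for every stable code. If $d>k$, put $p=l_2-t\ge1$. Then $\rho(l_2)>0$, and Bernoulli's inequality gives
\[
\rho(l_2)\ge(r-1)\Big(1-\frac pr\Big)>r-1-p=m-l_2 .
\]
Thus $\cC^+$ and $\cC^-$ have different secrecy capacities. \qed
\end{proof}

\begin{rem}
The codes $\cC^+$ and $\cC^-$ have the same codewords and the same repair bandwidth, and both are stable. For $l_2>t$ and $d>k$, secrecy therefore depends on which stable repair strategy is chosen.
\end{rem}

\subsection{Structure of Optimal Direct Codes}

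Two features of $\cC^+$, its stability and its large node size, are to some extent forced.

\begin{corollary}
Suppose that a direct code attains (\ref{eq:main}) for some $(l_1,l_2)$ with $l_2\ge1$ and $\rho(l_2)>0$.
\begin{enumerate}
\item[(a)] If $n=d+t$, the code is stable up to a relabelling of its messages.
\item[(b)] If the code is linear over $\Fq$ and $l_2>t$, then $(d-k+1)^{l_2-t}$ divides $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the family (\ref{eq:T}). By Lemma \ref{lem:eta}(c), optimality implies $\eta(F)\ge\rho(l_2)\beta$ for every $F\subset V$ of size $l_2$.

For (a), start from any singleton $\{i\}$ and apply Lemma \ref{lem:step} $l_2-1$ times. This gives a set $F$ of size $l_2$ with $\eta(F)\le\eta(\{i\})\rho(l_2)/(m-1)$. Hence $\eta(\{i\})\ge(m-1)\beta$, that is, $H(T_g^i)\le\beta$. Each component of $T_g^i$ has entropy $\beta$, so the components determine one another. When $n=d+t$, they include the repair data from $g$ to $i$ in every repair.

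For (b), the set $F$ in (\ref{eq:product}) has $\eta(F)=(r-1)^{l_2-t+1}\beta/r^{l_2-t}$. In a linear code this is an integer, and $r-1\ge 1$ is coprime to $r$. \qed
\end{proof}

\section{CONCLUSION}

We determined the largest secrecy capacity of a direct MSCR code for all parameters and all $\{l_1,l_2\}$-eavesdroppers with $l_1+l_2<k$. A single explicit stable code attains it. In that code, each of the first $t$ observed nodes exposes $\beta$ symbols of every other node, and each further one exposes a fraction $1/(d-k+1)$ of what was still hidden. We also found the exact range in which the formula of \cite{HPX} holds for all stable codes.

Two questions are not settled here. The first is the optimum over codes that are not direct when $l_2>t$ and $d>k$. By Theorem \ref{thm:stable}, a stable code can improve on $\cC^+$ only if $\Delta>0$. The second is the least $\beta$ of an optimal linear direct code in this range, which lies between $(d-k+1)^{l_2-t}$ and $(d-k+1)^n$ for $q\ge n$.

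\end{document}
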